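\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Ab}{\bar A}
\newcommand{\ep}{\epsilon}
\newcommand{\Sfv}{S$^5$}
\newcommand{\eop}{\hfill$\square$}
\begin{document}
\title{A Short Proof of Strong Consistency for\\ Stable State Space Subspace (\Sfv) Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \Sfv\ algorithm of Rong and Solo gives a closed-form stable estimator of the transition matrix of an input-output system. Their consistency proof imports the asymptotic theory of subspace least squares and then carries its error bounds through an auxiliary latent process. Here we give a short proof that needs neither. Its only statistical input is the classical convergence rate of the sample covariances of the observed data. We also separate the sampling error from the bias due to a finite past lag. This yields consistency under the original lag conditions, and the original rate whenever that rate is true. An example shows that the rate can fail if the lag grows too slowly.
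\end{abstract}

\section{Introduction}
Subspace methods identify a state space (SS) model in two stages. A state sequence is estimated by a singular value decomposition (SVD), and the system matrices are then found by least squares (LS) \cite{Lari83,VanO96}. The LS estimator $\hat A_*$ of a stable transition matrix $A$ need not be stable.

Several remedies are available. Chui and Maciejowski \cite{Chui96} augment the data, Van Gestel et al.\ \cite{VanG01} regularize the regression, and Lacy and Bernstein \cite{Lacy03} solve a semidefinite program. Rong and Solo \cite{RS} give a closed-form estimator $\hat A$, called \Sfv, for an input that is a first-order vector autoregression (VAR(1)). Their main theorem \cite[Result V]{RS} concerns a past lag $p\to\infty$ growing at most like a power of $\log T$. It asserts that $\hat A$ is strongly consistent and that, with probability one (w.p.1),
\begin{equation}\label{eq:RS}
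\|\hat A-\Gamma A\Gamma^{-1}\|=O(p\gamma_T),\qquad \gamma_T=\sqrt{\log\log T/T}.
\end{equation}
Here $\Gamma$ is the change of state basis made by the SVD. The data determine $A$ only up to similarity, so consistency means $\Gamma^{-1}\hat A\Gamma\to A$.

The proof in \cite{RS}, the only earlier one we know, has three layers. It takes the rates for the estimated states and the LS estimators from Peternell, Scherrer and Deistler \cite{Pete96}. It builds a latent VAR(1) process, whose covariance is shown to be nonsingular by a reachability test and a Lyapunov equation. It then bounds in turn the errors in a Sylvester solution, in the estimated latent process, in the covariances of that process, and in $\hat A$.

We instead compare $\hat A$ directly with $\hat A_*$. The Sylvester equation in the algorithm is an exact identity $L\hat F=\hat A_*L$, in which $\hat F$ is the fitted transition matrix of the pair (state, input) and $L$ contains an identity block. Multiplying the sample moments of that pair by $L$ gives the comparison in two lines. This replaces the second and third layers. What is needed of the first layer is proved here too, so no theorem on subspace methods is assumed. That part follows the familiar route of \cite{Deis95,Pete96} through uniform covariance bounds. Projecting the state on a finite past, and separating the resulting error from sampling error, are also known devices \cite{VanO96,Baue25}.

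One correction to the statement is unavoidable. The rate (\ref{eq:RS}) needs a lower bound on the growth of $p$, which is customary in the subspace literature \cite{Baue99} but is omitted in \cite{RS}. We give the exact condition.

Section 2 sets out the model and Section 3 recalls the algorithm. We then give
\begin{enumerate}
\item[(i)] in Section 4, the population properties of the finite-past state,
\item[(ii)] in Section 5, the consistency theorem.
\end{enumerate}
Section 6 has a counterexample to (\ref{eq:RS}) with a slowly growing lag.

We use the following notation. A prime denotes transposition and $\rho(\cdot)$ the spectral radius. $\|\cdot\|$ is the spectral norm, which in (\ref{eq:RS}) is equivalent to the Frobenius norm used in \cite{RS}. $(a;b)$ stacks the vectors $a,b$, and $a\perp b$ means $\E[ab']=0$. A matrix depending on $T$, possibly of growing size, is \emph{bounded} if its norm is $O(1)$. A symmetric matrix $P$ is \emph{regular} if $cI\le P\le c^{-1}I$ for some $c>0$ and all large $T$. Finally,
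\[
X\approx Y\quad\text{means}\quad \|X-Y\|=O(p\gamma_T).
\]
For random matrices these statements are meant w.p.1, with constants that may depend on the sample path.

\section{State Space Modeling}
The output $y_t\in\mathbb R^d$, input $u_t\in\mathbb R^m$ and state $x_t\in\mathbb R^n$ obey
\begin{equation}\label{eq:ss}
x_{t+1}=Ax_t+Bu_t+K\ep_t,\qquad y_t=Cx_t+\ep_t.
\end{equation}
Put $\Ab=A-KC$. The assumptions are those of \cite{RS}.

{\bf Assumption A1.} The sequences $\ep_t$ and $u_t$ are independent. Also $\rho(A)<1$ and $\rho(\Ab)<1$, with $(A,C)$ observable and $(A,[K,B])$ reachable.

{\bf Assumption A2.} The noise $\ep_t$ has finite fourth moments. Given its own past, it has mean zero, a constant positive definite covariance and constant third moments.

{\bf Assumption A3.} The input obeys $u_{t+1}=A_uu_t+v_t$, where $\rho(A_u)<1$ and $v_t$ is iid and satisfies A2. The spectra of $A$ and $A_u$ are disjoint.

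The system is in steady state and the noise is strictly stationary and ergodic. This is the setting of the covariance theorem of \cite{Hann88}, on which both \cite{RS} and the present proof rest.

Write $\zeta_t=(y_t;u_t)$ and $e_t=(\ep_t;v_{t-1})$. Since $v_t$ is iid and independent of the sequence $\ep_t$, the joint noise $e_t$ is stationary and ergodic and satisfies A2. Eliminating $\ep_t$ from (\ref{eq:ss}) gives, for every $k\ge1$,
\begin{equation}\label{eq:past}
x_t=\Ab^kx_{t-k}+\sum_{j=0}^{k-1}\Ab^j[K,B]\zeta_{t-1-j}
=\sum_{j=0}^{\infty}\Ab^j[K,B]\zeta_{t-1-j}.
\end{equation}
The model generates $\zeta_t$ from $e_t$ by a stable causal rational filter with leading coefficient $I$. The inverse filter is also stable and causal, by (\ref{eq:past}) and $e_t=(y_t-Cx_t;\,u_t-A_uu_{t-1})$. So $\zeta_t$ is a stable, strictly minimum-phase ARMA process with innovations $e_t$.

\section{Review of the \Sfv\ Algorithm}
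Given data for $t=0,\dots,\bar T$ and lags $p,f$, let $T=\bar T-f-p+1$. Define
\[
z_t=(\zeta_{t-1};\dots;\zeta_{t-p}),\quad y_t^+=(y_t;\dots;y_{t+f-1}),\quad u_t^+=(u_t;\dots;u_{t+f-1}).
\]
The data window $w_t=(z_t;y_t^+;u_t^+)$ has sample covariance $\hat G=T^{-1}\sum_{t=p}^{p+T}w_tw_t'$. For a sequence $a_t$ we write
\[
S_{a,ij}=\frac1T\sum_{t=p}^{p+T-1}a_{t+i}a_{t+j}',\qquad i,j\in\{0,1\},
\]
except that for $S_{u,ij}$ the sum runs over the whole record $t=0,\dots,\bar T-1$. (The divisor for $S_{u,ij}$ in \cite{RS} is $\bar T$, but it cancels in the estimator.)

{\bf Canonical variate analysis (CVA).} Regress $u_t^+$ out of $z_t$ and $y_t^+$. The residual covariances $\hat\Sigma_{pp},\hat\Sigma_{fp},\hat\Sigma_{ff}$ are the blocks of the Schur complement of the $u^+$ block in $\hat G$. By partial regression, $\hat\beta=\hat\Sigma_{fp}\hat\Sigma_{pp}^{-1}$ is the coefficient of $z_t$ in the LS regression of $y_t^+$ on $(z_t;u_t^+)$. Let $\hat U\hat\Lambda\hat V'$ be the SVD of $\hat\Sigma_{ff}^{-1/2}\hat\beta\,\hat\Sigma_{pp}^{1/2}$ truncated to its $n$ largest singular values. Set
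\begin{equation}\label{eq:cva}
\hat\cO^\dagger=\hat\Lambda^{-1/2}\hat U'\hat\Sigma_{ff}^{-1/2},\qquad
\hat\cK=\hat\cO^\dagger\hat\beta=\hat\Lambda^{1/2}\hat V'\hat\Sigma_{pp}^{-1/2},\qquad
\hat x_t=\hat\cK z_t.
\end{equation}
The basis change in (\ref{eq:RS}) is $\Gamma=\hat\cO^\dagger\cO$, where $\cO$ stacks $C,CA,\dots,CA^{f-1}$.

{\bf Least squares.} With $\hat s_t=(\hat x_t;u_t)$, let $[\hat A_*,\hat B]$ be the first $n$ rows of $S_{\hat s,10}S_{\hat s,00}^{-1}$.

{\bf Stabilization.} Put $\hat A_u=S_{u,10}S_{u,00}^{-1/2}S_{u,11}^{-1/2}$ and solve for $\hat M$ in
\begin{equation}\label{eq:syl}
\hat A_*\hat M-\hat M\hat A_u+\hat B=0.
\end{equation}
With $\check\xi_t=\hat x_t-\hat Mu_t$ and $\check S_{ij}=S_{\check\xi,ij}$, the \Sfv\ estimator is
\begin{equation}\label{eq:Ahat}
\hat A=\check S_{10}\check S_{00}^{-1/2}\check S_{11}^{-1/2}.
\end{equation}

As in \cite{RS}, the order $n$ is known. From now on we assume A1--A3 and the following.

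{\bf Lag condition.} W.p.1, $p\to\infty$, $p/(\log T)^\alpha\to0$ for some finite $\alpha$, and $n\le f\le p$ for large $T$.

This includes the fixed $f\ge n$ of \cite[Result V]{RS}, and it gives $p\gamma_T\to0$. The lags may depend on the data. Population quantities are then computed for fixed lags and evaluated at the chosen ones.

\section{The Finite-Past State}
We use two elementary rules throughout.
\begin{enumerate}
\item[(R1)] Let $P$ be regular. Then so are its inverse, its principal submatrices and its Schur complements. Also $LPL'$ is regular if and only if $LL'$ is, because $cLL'\le LPL'\le c^{-1}LL'$.
\item[(R2)] The relation $\approx$ is preserved under products of bounded matrices. If $P$ is regular and $Q\approx P$ is symmetric, then $Q$ is regular and $Q^{-1}\approx P^{-1}$. In fixed dimension also $Q^{-1/2}\approx P^{-1/2}$, because $P\mapsto P^{-1/2}$ is smooth on the compact convex set $cI\le P\le c^{-1}I$.
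\end{enumerate}

Let $\cK z_t$ be the best linear predictor of $x_t$ from $z_t$. Put
\[
s_t=(\cK z_t;u_t),\qquad G=\E[w_tw_t'],\qquad \tau_p=\|\Ab^{p-1}\|\to0 .
\]

{\bf Result I.} Population moments.
\begin{enumerate}
\item[(a)] $G$, $\cK\cK'$ and $\E[s_ts_t']$ are regular.
\item[(b)] In the population regression of $y_t^+$ on $(z_t;u_t^+)$, the coefficient of $z_t$ is $\cO\cK$.
\item[(c)] There are matrices $A_p=A+O(\tau_p^2)$ and $B_p=B+O(\tau_p^2)$ with
\[
\E[s_{t+1}s_t']=F_p\E[s_ts_t'],\qquad F_p=\begin{bmatrix}A_p&B_p\\0&A_u\end{bmatrix}.
\]
\end{enumerate}

{\it Proof.} \underline{(a)} By Section 2, the spectral density of $\zeta_t$ is continuous and positive definite. So for some $c>0$ and all square summable vector sequences $a_j$,
\[
c\sum_j\|a_j\|^2\le\E\Big(\sum_j a_j'\zeta_j\Big)^2\le c^{-1}\sum_j\|a_j\|^2 .
\]
Hence $G$ is regular. By (\ref{eq:past}), $\E[x_tx_t']$ is at least $c$ times the reachability Gramian of $(\Ab,[K,B])$. This Gramian is positive definite by A1, since state feedback preserves reachability.

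Let $r_t=x_t-\cK z_t$. Taking $k=p$ in (\ref{eq:past}) shows that $\E\|r_t\|^2\le\E\|\Ab^px_{t-p}\|^2=O(\tau_p^2)$. Thus $\cK\E[z_tz_t']\cK'\to\E[x_tx_t']>0$. By (R1), first $\cK\cK'$ and then $\E[s_ts_t']$ are regular.

\underline{(b)} Iterating (\ref{eq:ss}) gives
\[
y_t^+=\cO\cK z_t+\Phi u_t^++\cO r_t+\eta_t,
\]
where $\Phi$ is nonrandom and $\eta_t$ is linear in $\ep_t,\dots,\ep_{t+f-1}$. By A1 and A2, $\eta_t\perp(z_t;u_t^+)$. By definition $r_t\perp z_t$. Also $r_t\perp e_j$ for $j\ge t$, as $r_t$ is linear in the earlier innovations. Since $u_t^+$ is linear in $u_{t-1}$ and these $e_j$, we get $r_t\perp u_t^+$, and (b) follows.

\underline{(c)} The bottom block row holds because $v_t\perp s_t$. For the top row, write
\[
\cK z_{t+1}-[A,B]s_t=K\ep_t+Ar_t-r_{t+1}.
\]
We have just seen that $\ep_t\perp s_t$ and $r_t\perp s_t$. Next, $u_t$ and $x_t-\Ab^{p-1}x_{t-p+1}$ are linear in $z_{t+1}$ by (\ref{eq:past}), and $r_{t+1}\perp z_{t+1}$. So $r_{t+1}\perp u_t$ and, by the Cauchy--Schwarz inequality,
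\[
\E[r_{t+1}(\cK z_t)']=\E[r_{t+1}(\Ab^{p-1}x_{t-p+1}-r_t)']=O(\tau_p^2).
\]
Since $\E[s_ts_t']$ is regular, the regression coefficient $[A_p,B_p]$ of $\cK z_{t+1}$ on $s_t$ is $[A,B]+O(\tau_p^2)$. \eop

\section{Asymptotic Analysis}
\subsection{Preliminary Consistency Results}
We quote one classical result.

{\bf Theorem 1.} \cite[Theorem 5.3.2]{Hann88} Let $\zeta_t$ be a stationary, stable, strictly minimum-phase ARMA process whose innovations are strictly stationary and ergodic and satisfy A2. Then for every finite $a$, w.p.1 as $N\to\infty$,
\[
\max_{0\le h\le(\log N)^a}\Big\|\frac1N\sum_{t=1}^{N-h}\zeta_{t+h}\zeta_t'-\E[\zeta_h\zeta_0']\Big\|=O(\gamma_N).
\]

{\bf Corollary 1.} $\hat G\approx G$, $\;S_{w,ij}\approx\E[w_{t+i}w_{t+j}']$ and $S_{u,ij}\approx\E[u_{t+i}u_{t+j}']$.

{\it Proof.} Each entry of these sample matrices is an entry of some $T^{-1}\sum_{t=k}^{N-h}\zeta_{t+h}\zeta_t'$ with $0\le h,k\le2p$ and $|N-T|\le2p$. Moving the lower limit to $1$ changes the sum by at most $\sum_{t=0}^{4p}\|\zeta_t\|^2$, which is $O(p)$ by ergodicity. Also $N/T=1+O(p/T)$. So Theorem 1 with $a=\alpha+1$ bounds all the entrywise errors by a common $O(\gamma_T)$. The matrices have $O(p)$ rows and columns, which gives the claim. \eop

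The remaining arguments are deterministic.

{\bf Result II.} $\hat\cK\approx\Gamma\cK$, and $\Gamma$ and $\Gamma^{-1}$ are bounded.

{\it Proof.} A regression coefficient is a block of the covariance matrix times the inverse of a principal submatrix. So Corollary 1 and Result I(a,b) give $\hat\beta\approx\cO\cK$. They also show that $\hat G$, and hence $\hat\Sigma_{pp}$ and $\hat\Sigma_{ff}$, are regular.

Now $\cK\cK'$ is regular, and so is $\cO'\cO$ by A1 and $f\ge n$. Thus the $n$ largest singular values of $\cO\cK$ stay away from $0$ and $\infty$. The same then holds for $\hat\beta$ and for $\hat\Sigma_{ff}^{-1/2}\hat\beta\,\hat\Sigma_{pp}^{1/2}$, so $\hat\Lambda$ is regular. By (\ref{eq:cva}), $\hat\cO^\dagger$ and $\Gamma$ are bounded and $\hat\cK=\hat\cO^\dagger\hat\beta\approx\Gamma\cK$. Finally,
\[
\Gamma(\cK\hat\Sigma_{pp}\cK')\Gamma'\approx\hat\cK\hat\Sigma_{pp}\hat\cK'=\hat\Lambda,
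\]
so $\Gamma\Gamma'$ is regular by (R1) and (R2). \eop

\subsection{$\hat A$ Consistency}
We come to the main theorem.

{\bf Result III.} Strong consistency of $\hat A$.\\
Assume A1--A3 and the lag condition, with $n$ known. Then w.p.1, $\hat A$ is well defined for all large $T$ and
\begin{equation}\label{eq:main}
\hat A\approx\hat A_*\approx\Gamma A_p\Gamma^{-1}.
\end{equation}
Consequently the following hold w.p.1.
\begin{enumerate}
\item[(a)] $\|\hat A-\Gamma A\Gamma^{-1}\|=O(p\gamma_T+\tau_p^2)$, and $\Gamma^{-1}\hat A\Gamma\to A$.
\item[(b)] The rate $\|\hat A-\Gamma A\Gamma^{-1}\|=O(p\gamma_T)$ holds if and only if $A_p\approx A$. In particular, it holds if for some $\varrho\in(\rho(\Ab),1)$ and all large $T$,
\begin{equation}\label{eq:low}
p\ge\frac{\log T}{4\log(1/\varrho)} .
\end{equation}
\end{enumerate}

{\it Proof.} Put $D=\diag(\Gamma,I)$, $P=D\E[s_ts_t']D'$ and $F=DF_pD^{-1}$. By Results I and II, $P$ is regular and $F$ is bounded. Write $s_t=Jw_t$ and $\hat s_t=\hat Jw_t$, so that $J$ is bounded and $\hat J\approx DJ$ by Result II. Corollary 1 gives $S_{\hat s,ij}=\hat JS_{w,ij}\hat J'\approx D\E[s_{t+i}s_{t+j}']D'$, that is,
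\begin{equation}\label{eq:mom}
S_{\hat s,00}\approx S_{\hat s,11}\approx P,\qquad S_{\hat s,10}\approx FP .
\end{equation}
Hence $S_{\hat s,10}S_{\hat s,00}^{-1}\approx F$. With $\Pi_u=\E[u_tu_t']>0$, Corollary 1 also gives $\hat A_u\approx A_u\Pi_u\Pi_u^{-1/2}\Pi_u^{-1/2}=A_u$. Therefore
\begin{equation}\label{eq:Fhat}
\hat F:=\begin{bmatrix}\hat A_*&\hat B\\0&\hat A_u\end{bmatrix}\approx F=\begin{bmatrix}\Gamma A_p\Gamma^{-1}&\Gamma B_p\\0&A_u\end{bmatrix}.
\end{equation}

As an equation for $\Gamma^{-1}\hat M$, (\ref{eq:syl}) has coefficients $(\Gamma^{-1}\hat A_*\Gamma,\hat A_u,\Gamma^{-1}\hat B)$, which tend to $(A,A_u,B)$. The limiting map $X\mapsto AX-XA_u$ is invertible because the two spectra are disjoint. So for large $T$, $\hat M$ exists, is unique and is bounded.

Now let $L=[I,-\hat M]$. Then $LL'=I+\hat M\hat M'$ is regular, and so is $R=LPL'$. The Sylvester equation (\ref{eq:syl}) says exactly that
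\[
L\hat F=\hat A_*L .
\]
Since $\check\xi_t=L\hat s_t$, we have $\check S_{ij}=LS_{\hat s,ij}L'$. So (\ref{eq:mom}) and (\ref{eq:Fhat}) give
\begin{gather*}
\check S_{00}\approx\check S_{11}\approx R,\qquad \check S_{10}\approx L\hat FPL'=\hat A_*R,\\
\hat A=\check S_{10}\check S_{00}^{-1/2}\check S_{11}^{-1/2}\approx\hat A_*R\,R^{-1/2}R^{-1/2}=\hat A_* .
\end{gather*}
With (\ref{eq:Fhat}), this proves (\ref{eq:main}).

Part (a) and the equivalence in (b) follow because $\Gamma$ and $\Gamma^{-1}$ are bounded and $A_p-A=O(\tau_p^2)$. Under (\ref{eq:low}), $\tau_p^2=O(\varrho^{2p})=O(T^{-1/2})$, so $A_p\approx A$. \eop

{\bf Remarks 1.}
\begin{enumerate}
\item[(i)] The proof needs no error bound for $\hat M$ or $\check\xi_t$. The identity block in $L$ does the work of the reachability and Lyapunov argument for the latent process in \cite{RS}.
\item[(ii)] The customary lower bound on the lag \cite{Baue99} has $2$ in place of $4$ in (\ref{eq:low}), so it is covered.
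\item[(iii)] Finite-sample stability of $\hat A$ is a separate statement in \cite{RS} and is not used here. Part (a) gives $\rho(\hat A)\to\rho(A)<1$.
\end{enumerate}

\section{An Example with a Slowly Growing Lag}
We show that the term $\tau_p^2$ in Result III(a) is attained. Take $n=m=d=f=1$, independent standard Gaussian white noises, and
\[
A=B=0,\qquad C=1,\qquad K=A_u=\tfrac12 .
\]
Then A1--A3 hold and $\tau_p^2=4^{1-p}$. The output $y_t=\ep_t+\frac12\ep_{t-1}$ is independent of the input. So $g_t=\cK z_t=\sum_{j=1}^p\phi_jy_{t-j}$ is the best linear predictor of $y_t$ from its last $p$ values, and $A_p=\E[g_{t+1}g_t]/\E[g_t^2]$.

The normal equations are $2\phi_{j-1}+5\phi_j+2\phi_{j+1}=0$ for $1\le j\le p$, with $\phi_0=-1$ and $\phi_{p+1}=0$. Their solution is
\[
\phi_j=(-1)^{j+1}\frac{2^{p+1-j}-2^{j-p-1}}{2^{p+1}-2^{-p-1}},\qquad\text{so}\qquad|\phi_p|\ge\tfrac34\,2^{-p}.
\]
For $1\le j<p$ we have $\E[g_{t+1}y_{t-j}]=\E[y_{t+1}y_{t-j}]=0$, while $\E[g_{t+1}y_{t-p}]=\phi_p/2$. Hence $\E[g_{t+1}g_t]=\phi_p^2/2$. Since $\E[g_t^2]\le\E[x_t^2]=\frac14$, we get
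\[
A_p-A\ge2\phi_p^2\ge4^{-p}=\tau_p^2/4 .
\]

Now take $p=\lceil\log\log T\rceil$, which \cite[Result V]{RS} allows. Then $4^{-p}\ge\frac14(\log T)^{-\log4}$, whereas $p\gamma_T=o(T^{-1/3})$. By (\ref{eq:main}),
\[
\frac{|\hat A-\Gamma A\Gamma^{-1}|}{p\gamma_T}\to\infty\quad\text{w.p.1.}
\]
So $\hat A$ is consistent here, but (\ref{eq:RS}) fails.

\section{Conclusions}
We have derived the strong consistency of \Sfv\ from one classical bound on sample covariances. The Sylvester equation, read as $L\hat F=\hat A_*L$, shows that stabilization moves the LS estimator by only $O(p\gamma_T)$. Beyond sampling error of that order there is only a finite-lag bias, which is quadratic in $\|\Ab^{p-1}\|$ and is negligible under the usual logarithmic lower bound on $p$.

\end{document}
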